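# Representation Learning for Decision-Making with Hidden Task Boundaries and Adversarial Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that faces a stream of related tasks is rarely told where one task ends and the next begins. Qin, Menara, Oymak, Ching, and Pasqualetti showed that $\tau$ linear bandit tasks of $N$ rounds each, sharing an $r$-dimensional representation in $\mathbb R^d$, can be played with regret $\tilde O(d\sqrt{\tau rN}+\tau r\sqrt N)$. Their tasks must be announced, stationary, diverse, and bounded away from zero. We prove that none of these conditions is needed. The reward vector may change arbitrarily at every round within an unknown $r$-dimensional subspace, and the subspace may differ among $m$ consecutive hidden contexts. For every such sequence fixed in advance, a polynomial-time algorithm has regret $\tilde O(r\sqrt{\tau T}+d\sqrt{mrT})$ over $T$ rounds against the best action sequence with $\tau$ constant pieces. We also determine the minimax regret, up to logarithmic factors, for all values of the parameters.

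## I. Introduction

Experience is useful in a changing environment when the changes leave some structure intact. A recommendation system, for example, may see preferences that fluctuate from minute to minute but always depend on the same few features. A system that has found these features can react to a change by exploring a few directions instead of all of them.

Qin et al. [1] formalized this idea with linear bandits, taking the Wisconsin Card Sorting Task as their example. Their main theorem concerns $\tau>r^2$ tasks in a common $r$-dimensional subspace of $\mathbb R^d$, each played for $N$ rounds. It bounds the regret of their algorithm, SeqRepL, by
$$\tilde O\big(d\sqrt{\tau rN}+\tau r\sqrt N\big).\tag{1}$$
SeqRepL estimates selected tasks one at a time and extracts the subspace from the estimates. It therefore needs to know when each task starts, and the task must remain fixed while it is estimated. The theorem also assumes that the tasks are bounded away from zero and diverse, meaning that every window of order $r$ tasks spans the subspace in a well-conditioned way. We ask whether the shared subspace alone suffices for (1), and show that it does.

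**Related Work.** Shared representations for concurrent bandits were studied in [3], which gives a lower bound of the order (1). Changing representations are analyzed under task diversity in [2]. The rate (1) is stated in [4] for sequential tasks of unit norm, but a gap in that proof is pointed out in [5]. Duong, Wang, and Zhang [5], [6] removed the diversity assumption at the price of a larger regret. Their most recent bound is
$$\tilde O\big(\tau r\sqrt N+d(\tau N)^{2/3}+\tau d^2+rN\big),\tag{2}$$
and they leave the gap to (1) open. All these results concern stationary tasks with known boundaries.

Khosravi and Huo [7] let the reward vector follow a stochastic linear system inside a piecewise constant subspace. They require every direction of the subspace to be excited, and their bound contains a term of order $T^{2/3}$. For arbitrary reward vectors observed without noise, Luo et al. [8] obtain switching regret $\tilde O(\sqrt{d\tau T})$ on the ball. There, the cost of every switch depends on the ambient dimension.

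Several of our tools come from earlier work. Our transfer algorithm follows the design of [8], which combines restarted learners through fixed share [10] and a bonus. It uses the mirror map of [9], and it creates a negative regret term at the comparator, in the spirit of [11]. Our exploration algorithm uses Oja's update [12]. Determinants measure the progress of subspace estimation in [13], and the growth of Oja's iterate on adversarial streams is exploited in [14]. Growing dictionaries controlled by volume arguments appear in [15], [4]. Dyadic intervals and randomized exploration at many time scales are standard in non-stationary learning [16], [17].

**Paper Contribution.** We give an algorithm whose regret against action sequences with $\tau$ pieces is
$$\tilde O\big(r\sqrt{\tau T}+d\sqrt{mrT}\big).$$
For $m=1$ and $T=\tau N$ this is (1). It holds when the tasks have unknown boundaries and unequal lengths, and even when the reward vector changes adversarially within each task. It needs no diversity, no lower bound on the norms, and no condition such as $\tau>r^2$ or $N\ge d^2$. In the special case of announced stationary tasks it improves (2).

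Two ingredients make this possible. The first is a potential argument showing that a noisy Oja iteration finds the missing directions even when no single time interval reveals them. The second is a randomized probing rule that pays for this search with the distance between the agent's intended action and the boundary of the action set.

**Notation.** We write $[T]=\{1,\dots,T\}$, $\mathbf e_i$ for the standard basis vectors, and $[Z]_i$ for column $i$ of $Z$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, $\|\cdot\|_F$ is the Frobenius norm, and $\|x\|_A^2=x^\top Ax$. The symbols $O$ and $\Omega$ hide absolute constants. The symbols $\tilde O$ and $\tilde\Theta$ also hide powers of $\ln T$.

## II. Problem Setup

At each round $t\in[T]$, where $T\ge2$, the agent chooses $x_t$ in the unit ball of $\mathbb R^d$ and observes
$$y_t=x_t^\top\theta_t+\eta_t .$$
The noise variables are independent, centered, and $1$-sub-Gaussian. We make one assumption on the reward vectors.

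**Assumption II.1.** The sequence $\theta_1,\dots,\theta_T$ is fixed before play begins, and $\|\theta_t\|\le1$. The set $[T]$ can be divided into at most $m$ intervals, called *contexts*, on each of which the vectors $\theta_t$ lie in a subspace of dimension at most $r$, where $1\le r\le d$.

The agent knows $d$ and $r$, but not the contexts or their subspaces. Its regret is
$$R_T(\tau)=\max_{x_1^*,\dots,x_T^*}\ \mathbb E\sum_{t=1}^T(x_t^*-x_t)^\top\theta_t ,$$
where the maximum is over sequences in the unit ball with at most $\tau$ constant pieces.

If $\theta_t$ itself has $\tau$ constant pieces, then $R_T(\tau)$ is the expected regret against the best action of every round, as in [1]. The main theorem of [1] thus concerns a special case of this model with $m=1$ and $T=\tau N$. A known bound $\|\theta_t\|\le\phi_{\max}$ is handled by dividing the rewards by $\max\{1,\phi_{\max}\}$.

## III. Representation Learning Without Task Boundaries

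We begin with the regret that no algorithm can avoid. We then construct our algorithm from two sub-algorithms and prove the main theorem. Finally, we derive the bound (1) and the minimax rate.

### A. Limits of representation learning

We use the following bound for a single task [18, Theorem 24.2].

**Lemma III.1 (Single-Task Lower Bound).** *Consider $n$ rounds on the unit ball of $\mathbb R^p$, with $p\le2n$ and standard Gaussian noise. For every policy there is a fixed $\theta$ with $\|\theta\|^2=p^2/(48n)$ on which the expected regret is at least $p\sqrt n/(16\sqrt3)$.* △

A standard concatenation extends this to our model; see [3], [6] for related bounds with one context.

**Lemma III.2 (Lower Bound with Contexts).** *Let $\tau\le T$ and let the noise be standard Gaussian. For every policy there is a sequence satisfying Assumption II.1 for which*
$$R_T(\tau)=\Omega\Big(\min\Big\{T,\ r\sqrt{\tau T}+d\sqrt{\min\{mr,\tau\}\,T}\Big\}\Big).$$
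△

*Proof.* Fix $\tau'\le\tau$ and $p_0\le d$. Take $\tau'$ consecutive segments of length $n=\lfloor T/\tau'\rfloor$, and set $\theta_t=0$ after them. Fix a subspace of dimension $p=\min\{p_0,\lfloor\sqrt n\rfloor\}$.

Once the vectors of the earlier segments are fixed, the agent's actions in the next segment, projected on this subspace, form a randomized policy. Choose the vector of that segment by Lemma III.1. The total regret is $\Omega(\min\{T,p_0\sqrt{\tau'T}\})$.

The choice $(p_0,\tau')=(r,\tau)$ needs one context. The choice $(d,\min\{mr,\tau\})$ needs at most $m$ contexts, since any $r$ segments can form one. The larger of the two bounds gives the claim. ∎

### B. Representation learning in unsegmented sequences

Our algorithm takes the horizon $T$ and a tuning parameter $M\in[1,T]$. Set
$$L=200\lceil\ln T\rceil,\quad k=5r,\quad K=4rL^2,\quad \gamma=\frac{KL}{\sqrt M},\quad \beta=\frac{\gamma}{9LK^2},\quad \mu=\frac1{L^2d^2}.$$
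If $\gamma>1$ or $d^2>T$, the agent always plays $0$. In the rest of the construction we assume neither holds. In particular, $d,k,L\le\sqrt T$ and $\gamma T\ge1$.

At round $t$ the agent holds a *dictionary* $D_t\in\mathbb R^{d\times K}$, whose nonzero columns are orthonormal, and a vector $\bar w_t$ in the unit ball of $\mathbb R^K$. Its intended action is $(1-\gamma)D_t\bar w_t$. The *slack*
$$s_t=1-(1-\gamma)\|\bar w_t\|\in[\gamma,1]$$
determines how often it can probe.

A *block* of scale $j\ge0$ is an interval $\{(i-1)2^j+1,\dots,i2^j\}$ contained in $[T]$. There are at most $L/4$ scales and at most $2T$ blocks. Each block $I$ receives a uniform variable $\xi_I\in(0,1)$, and each round receives a uniform label $\ell_t\in\{0,\dots,L-1\}$. All these draws are independent. The label determines the owner of the round, a probing probability $p_t$, and a number $\pi_t$:

- If $\ell_t=0$, the transfer algorithm owns the round, and $p_t=\pi_t=s_t/2$.
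- If $\ell_t\in\{3j+1,3j+2,3j+3\}$ and $t$ lies in a block $I$ of scale $j$, then $I$ owns the round, and
$$p_t=\frac{s_t}{s_t+L\xi_I},\qquad \pi_t=\int_0^1\frac{s_t\,d\xi}{s_t+L\xi}=\frac{s_t}{L}\ln\Big(1+\frac L{s_t}\Big).$$
- Otherwise the round has no owner, and $p_t=\pi_t=0$.

Since $L/s_t\le\sqrt M\le\sqrt T$, we always have $\pi_t\le s_t/2$.

The owner supplies a matrix $Z$ with some number $n$ of columns, each of norm at most one. With probability $p_t$ the agent *probes*. It draws a uniform $i\in[n]$ and a uniform sign $\varsigma$, plays $\varsigma[Z]_i$, and records
$$\hat y_t=(Ln/p_t)\,\varsigma y_t\,\mathbf e_i .$$
Otherwise it plays $(1-\gamma)D_t\bar w_t/(1-\pi_t)$, discards the observation, and records $\hat y_t=0$. This action is feasible because its norm is at most $(1-s_t)/(1-\pi_t)$. Given the owner, $Z$, and $p_t$, we have
$$\mathbb E\hat y_t=LZ^\top\theta_t,\qquad \mathbb E\|\hat y_t\|^2\le 2L^2n^2/p_t.\tag{3}$$

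It remains to specify $\bar w_t$ and $D_t$.

***1) ST algorithm.*** The switching transfer algorithm computes $\bar w_t$. It starts a new learner at every round and averages the learners. Write $c(w)=1-\|w\|^2$ and $\alpha_t=D_t^\top\theta_t$.

> **Algorithm 1: Switching Transfer (ST)**
>
> Set $q_1^1=1$. At each round $t$, set $\lambda_t^t=0$ and do the following, with $i$ ranging over $[t]$.
>
> 1. Set $w_t^i=\lambda_t^i/(1+\|\lambda_t^i\|)$ and $\bar w_t=\sum_iq_t^iw_t^i$.
> 2. If $\ell_t=0$, supply $Z=D_t$ and set $\hat\alpha_t=\hat y_t$. Otherwise set $\hat\alpha_t=0$.
> 3. Set $\tilde\alpha_t^i=\hat\alpha_t-2\gamma w_t^i/s_t$ and $\lambda_{t+1}^i=\lambda_t^i+\beta\tilde\alpha_t^i$.
> 4. Set $F_t^i=(w_t^i-\bar w_t)^\top\hat\alpha_t+2\gamma c(w_t^i)/s_t$ and $\Gamma_t=\sum_iq_t^ie^{\beta F_t^i}$.
> 5. Set $q_{t+1}^i=(1-1/T)\,q_t^ie^{\beta F_t^i}/\Gamma_t$ and $q_{t+1}^{t+1}=1/T$.

We call a quantity indexed by $t$ *predictable* if it is determined before $\ell_t$ is drawn.

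**Theorem III.3 (Upper Bound Given a Dictionary).** *Let $D_t$ and $a_t$ be predictable, with $\|a_t\|\le1$. Suppose that $a_t$ is constant on each of $S$ random intervals that partition $[T]$, and that it is predictable whether an interval starts at $t$. Then*
$$\mathbb E\sum_{t=1}^T\Big[(a_t-\bar w_t)^\top\alpha_t+\frac{\gamma c(a_t)}{s_t}\Big]\le17\gamma T+\gamma M\,\mathbb ES .$$
*The same holds for any integer $K\ge1$ in place of $4rL^2$, provided that $\gamma=KL/\sqrt M\le1$.* △

The second term on the left is a surplus against comparators in the interior of the ball. The projection of $x_t^*$ on the dictionary is such a comparator whenever the dictionary misses part of $x_t^*$. The surplus will help pay for the missing part.

*Proof of Theorem III.3.* Let $\mathbb E_t$ denote expectation given the past. By (3),
$$\mathbb E_t\hat\alpha_t=\alpha_t,\qquad \mathbb E_t\|\hat\alpha_t\|^2\le\frac{4LK^2}{s_t},\qquad \beta\,\mathbb E_t\|\tilde\alpha_t^i\|^2\le\beta\Big(\frac{8LK^2}{s_t}+8\Big)\le\frac\gamma{s_t}.\tag{4}$$

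We first consider a single learner. The function $\varphi(\lambda)=\|\lambda\|-\ln(1+\|\lambda\|)$ has gradient $w=\lambda/(1+\|\lambda\|)$, and
$$\|\nabla\varphi(\lambda')-\nabla\varphi(\lambda)\|\le\frac{2\|\lambda'-\lambda\|}{1+\|\lambda\|}.$$
Since $1/(1+\|\lambda\|)=1-\|w\|\le c(w)$, integration gives
$$\varphi(\lambda+\Delta)\le\varphi(\lambda)+w^\top\Delta+c(w)\|\Delta\|^2 .$$
Moreover, $\varphi(\lambda)\ge(1-1/T)\|\lambda\|-\ln T$. Put $a_t'=(1-1/T)a_t$. On an interval of the partition that starts at $i$, telescoping yields
$$\sum_t(a_t'-w_t^i)^\top\tilde\alpha_t^i\le\frac{\ln T}\beta+\beta\sum_tc(w_t^i)\|\tilde\alpha_t^i\|^2 .$$
By concavity, $-2w^\top(a_t'-w)\ge c(a_t')-c(w)\ge c(a_t)-c(w)$. Let $i(t)$ be the start of the interval containing $t$, which is predictable. Summing over the intervals and using (4), we obtain
$$\mathbb E\sum_t\Big[(a_t-w_t^{i(t)})^\top\alpha_t+\frac{\gamma c(a_t)-2\gamma c(w_t^{i(t)})}{s_t}\Big]\le1+\frac{\ln T}{\beta}\,\mathbb ES.\tag{5}$$

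We now consider the weights. We have $q_i^i\ge1/T$, $(1-1/T)^{T-1}\ge1/e$, and $q_t^ie^{\beta F_t^i}/\Gamma_t\le1$. Hence, on an interval that starts at $i$,
$$\sum_t(\beta F_t^i-\ln\Gamma_t)\le1+\ln T.\tag{6}$$
Put $\Delta=w_t^i-\bar w_t$ and $\kappa_l=2\beta LK\Delta_l/s_t$, so that $|\kappa_l|\le1/2$. ST probes column $l$ with probability $s_t/(2LK)$. Conditional on this event, the mean of $e^{\beta\Delta^\top\hat\alpha_t}$ is at most
$$e^{\kappa_l\alpha_{t,l}+\kappa_l^2/2}\le1+\kappa_l\alpha_{t,l}+3\kappa_l^2 .$$
Since $6\beta LK\le\gamma$, it follows that
$$\mathbb E_te^{\beta\Delta^\top\hat\alpha_t}\le1+\beta\Delta^\top\alpha_t+\beta\gamma\|\Delta\|^2/s_t\le2 .$$
Applying $e^x\le1+2x$, valid on $[0,1]$, to the remaining factor gives
$$\mathbb E_te^{\beta F_t^i}\le1+\beta\Delta^\top\alpha_t+8\beta\gamma\big(\|\Delta\|^2+c(w_t^i)\big)/s_t .$$
Under the weights $q_t^i$, the average of $\Delta$ is zero, and the average of $\|\Delta\|^2+c(w_t^i)$ is $1-\|\bar w_t\|^2\le2s_t$. Thus $\mathbb E_t\ln\Gamma_t\le16\beta\gamma$, and (6) implies
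$$\mathbb E\sum_tF_t^{i(t)}\le16\gamma T+\frac{1+\ln T}{\beta}\,\mathbb ES .$$
Add this to (5). The terms in $c(w_t^{i(t)})$ cancel, and $(1+2\ln T)/\beta\le L^2K^2/\gamma=\gamma M$. ∎

***2) BE algorithm.*** One copy of the block exploration algorithm runs at each scale $j$. Its state consists of an orthogonal projector $Q$ on $\mathbb R^d$ and a matrix $U\in\mathbb R^{d\times k}$ with $QU=U$. The kernel of $Q$ contains the directions found so far, and $U$ searches for further ones. There are two basic operations:

- To *insert* a unit vector $u$ in the range of $Q$, set $Q\leftarrow Q-uu^\top$ and then $U\leftarrow QU$.
- To *refresh*, draw a standard Gaussian $G\in\mathbb R^{d\times k}$ and set $U\leftarrow(U+T^{-3}QG)/(1+T^{-3}\|G\|_F)$.

For a block $I$, define
$$\theta_I=\sum_{t\in I}\theta_t,\qquad W_I=M+\sum_{t\in I}\frac1{s_t},\qquad \omega_I=\sqrt{|I|+\xi_IW_I}.$$

> **Algorithm 2: Block Exploration (BE) at scale $j$**
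>
> Set $Q=I_d$ and $U=0$, and refresh. During each block $I$ of scale $j$, supply $Z=I_d$ for the labels $3j+1$ and $3j+2$, and $Z=U$ for the label $3j+3$. At the end of $I$:
>
> 1. For $h=1,2,3$, set $z_h=(L^3\omega_I)^{-1}\sum_{t\in I:\,\ell_t=3j+h}\hat y_t$.
> 2. *Direct step.* If $\|Qz_1\|>2d$, insert $Qz_1/\|Qz_1\|$.
> 3. *Oja step.* If no direct step was taken and $\xi_I\le|I|/M$, draw $g\sim\mathcal N(0,I_k)$ and set $U\leftarrow U+\mu Qz_2(z_3+\sqrt k\,g)^\top$. If now $\|U\|>1$, insert a top left singular vector of $U$.
> 4. *Reset.* If $\dim\ker Q=4rL$, set $Q=I_d$.
> 5. Refresh.

A rank-one update of a matrix of norm at most one has at most one singular value above one. Therefore $\|U\|\le1$ holds before and after every refresh.

The dictionary $D_t$ is an orthonormal basis of the sum of the current kernels over all scales, padded with zero columns. This sum has dimension at most $K$. The basis is recomputed only after an insertion.

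Call a block *clean* if it lies within one context. Let $Q_I$ be the projector of its scale during $I$, and set
$$H_I=\min\Big\{d^2,\ \frac{\|Q_I\theta_I\|^2}{64L^6W_I}\Big\}.$$
Let $J$ be the total number of insertions over all scales.

**Theorem III.4 (Accuracy of the Dictionary).** *Under Assumption II.1,*
$$\mathcal E:=\mathbb E\Big[d^2J+\sum_{I\ \mathrm{clean}}H_I\Big]=O\Big(L^5\Big(mrd^2+\frac{r^2T}M\Big)\Big).$$
△

The theorem does not say that the subspaces are recovered, which is impossible without diversity. It controls only the part of the actual reward vectors that the dictionary misses. Its proof uses three lemmas and the following independence structure.

Condition on the labels. Assign to each owner the noise and the probing draws of its rounds. Assign to each block $I$ also $\xi_I$ and the Gaussian variables of its update. These collections are independent. Let $\mathcal F_I$ be generated by the labels, the initial refreshes, and all collections except those of $I$ and of the later blocks of the same scale.

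Observations from non-probing rounds are discarded, and the data of $I$ are not used before $I$ ends. By induction on $t$, the variables $D_t,\bar w_t,s_t$ are therefore $\mathcal F_I$-measurable for all $t\le\max I$. So are $W_I$ and the state $(Q,U)$ used during $I$. In particular, a round owned by $I$ is a probe with probability $\pi_t$ given $\mathcal F_I$. A round owned by ST is a probe with probability $\pi_t$ given the past and its label. Since probes have symmetric signs,
$$\mathbb Ex_t=(1-\gamma)\,\mathbb E[D_t\bar w_t]\quad\text{for every }t.\tag{7}$$

Let $\mathcal F_I^+$ be generated by $\mathcal F_I$, $\xi_I$, and the draws and noise of the rounds of $I$ with label $3j+1$. Define
$$v=\frac{\theta_I}{L^3\omega_I},\qquad v_h=\frac{L}{L^3\omega_I}\sum_{t\in I:\,\ell_t=3j+h}\theta_t,\qquad \varepsilon_I=\|Q_Iv\| .$$
Note that $\|v_h\|\le\sqrt T$. Call $I$ *good* if $\|z_1-v_1\|\le d$ and $\|v_h-v\|\le1$ for $h=1,2,3$. This event belongs to $\mathcal F_I^+$.

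**Lemma III.5 (Block Estimates).** *With probability at least $1-T^{-3}$, all blocks are good. Given $\mathcal F_I^+$, the vectors $z_2$ and $z_3$ are independent, have means $v_2$ and $U^\top v_3$, and satisfy*
$$\mathbb E\|z_2-v_2\|^2\le2d^2/L^3,\qquad \mathbb E\|z_3-U^\top v_3\|^2\le2k^2/L^3 .$$
△

*Proof.* Over the rounds owned by $I$, we have
$$\sum_t1/p_t\le L\omega_I^2,\qquad \max_t1/p_t\le1+\xi_I\sqrt M\le\sqrt2\,\omega_I .$$
The claims about $z_2$ and $z_3$ follow from (3), since these vectors use disjoint rounds.

For the first claim we use the vector Bernstein inequality [19]. If $X_t$ are independent centered vectors in a Euclidean space with $\sum_t\mathbb E\|X_t\|^q\le\frac12q!\,\sigma^2b^{q-2}$ for all integers $q\ge2$, then
$$\mathbb P\Big(\Big\|\sum_tX_t\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sigma^2+2bx}\Big).$$
Apply it to $X_t=(L\mathbf 1\{\ell_t=3j+h\}-1)\theta_t$, with $\sigma^2=L^2|I|$, $b=L$, and $x=L^3\sqrt{|I|}$. This gives $\mathbb P(\|v_h-v\|>1)\le2e^{-L}$.

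Next, condition on $\mathcal F_I$ and $\xi_I$, and take $X_t=\hat y_t-L\theta_t$ on the rounds with label $3j+1$. For any action, $\mathbb E|y_t|^q\le q!\,\mathbb Ee^{|y_t|}\le9q!$. Hence $\mathbb E\|X_t\|^q\le9q!\,(2Ld)^qp_t^{1-q}$. We may take $\sigma^2=72L^3d^2\omega_I^2$, $b=3Ld\omega_I$, and $x=L^3d\omega_I$, which gives $\mathbb P(\|z_1-v_1\|>d)\le2e^{-L}$.

The total failure probability is at most $16Te^{-L}\le T^{-3}$. ∎

The next lemma explains the Gaussian term in the Oja step. It prevents the other noise from appreciably reducing the expected logarithm of a length. The inverse moment bound behind part (a) is classical [20].

**Lemma III.6 (Gaussian Smoothing).** *Let $p\ge5$, $x\in\mathbb R^p$, $g\sim\mathcal N(0,I_p)$, $\sigma>0$, and $\nu=(p-4)\sigma^2$.*

*(a) $\mathbb E\ln\|x+\sigma g\|^2\ge\ln(\|x\|^2+\nu)$.*

*(b) If $x\ne0$ and $\zeta$ is centered, independent of $g$, and satisfies $\mathbb E\|\zeta\|^2\le\nu/L$, then*
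$$\mathbb E\ln\|x+\zeta+\sigma g\|^2\ge\ln\|x\|^2-T^{-2}.$$
△

*Proof.* For (a), rescale so that $\sigma=1$. Then $\|x+g\|^2$ is chi-squared with $p+2P$ degrees of freedom, where $P$ is Poisson with mean $\|x\|^2/2$. Thus $\mathbb E\|x+g\|^{-2}=\mathbb E(p-2+2P)^{-1}$. Shifting the Poisson index gives
$$(\|x\|^2+p-4)\,\mathbb E\|x+g\|^{-2}=\mathbb E\Big[\frac{2P}{p-4+2P}+\frac{p-4}{p-2+2P}\Big]\le1 .$$
Jensen's inequality proves (a).

For (b), rescale so that $\|x\|=1$. By (a), the left side is at least $\mathbb E\ln Y$, where $Y=(1+x^\top\zeta)^2+\nu$. Put $z=x^\top\zeta/(1+\nu)$ and $q=\nu/(1+\nu)$. We have $Y\ge(1+\nu)(1+z)^2$ by Cauchy–Schwarz, and also $Y\ge(1+\nu)q$. Use the first bound and $\ln(1+z)\ge z-z^2$ when $z\ge-1/2$, and the second bound otherwise. In both cases,
$$\ln Y\ge\ln(1+\nu)+2z-\big(2+4\ln(1/q)\big)z^2 .$$
Since $\mathbb Ez=0$, $\mathbb Ez^2\le q/L$, and $\ln(1+\nu)\ge q$,
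$$\mathbb E\ln Y\ge\frac q2-\frac{4q}L\ln\frac1q=-\frac{4q}L\ln\frac{e^{-L/8}}q\ge-\frac4Le^{-L/8}\ge-T^{-2}.\qquad∎$$

We now define the potential. For a subspace $\mathcal S$ with orthonormal basis $B$, let
$$f(U,\mathcal S)=\ln\det(B^\top UU^\top B),$$
with $f(U,\{0\})=0$. For a subspace $V$ of dimension at most $r$, with projector $\Pi_V$, put
$$A=I_d+T^5Q\Pi_VQ,\qquad \Psi_V=\operatorname{tr}(U^\top A^{-1}U)+\ln\det A,\qquad \Phi_V=\Psi_V-\frac{f(U,QV)}L .$$
Then $\Phi_V\ge0$ whenever $\|U\|\le1$. The ridge regression identity gives
$$\|x\|_{A^{-1}}^2=\min_{v'\in V}\big\{\|x-Qv'\|^2+T^{-5}\|v'\|^2\big\}.\tag{8}$$
Thus the trace measures the noise accumulated in $U$. The term $\ln\det A$ measures how much of $V$ is still missing, and $f$ measures the overlap of $U$ with the missing part.

Let $\iota_I$, $\chi_I$, and $\varrho_I$ be the indicators of an insertion, an Oja step, and a reset at the end of $I$.

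**Lemma III.7 (Potential Decrease).** *Fix a subspace $V$ of dimension at most $r$.*

*(a) Given the state before a refresh, the expectation of $\Phi_V$ after it is at most $rL$.*

*(b) Suppose that $\theta_t\in V$ for all $t\in I$. Let $\Phi_V$ and $\Phi_V^+$ be the potentials before and after the update of $I$. On the event that $I$ is good,*
$$\mathbb E\Big[\Phi_V^+-\Phi_V+\frac{\iota_I}2-rL\varrho_I\ \Big|\ \mathcal F_I^+\Big]\le\chi_I\frac\mu L\Big(k^2-\frac{\varepsilon_I^2}4\Big)+\frac1T.\tag{9}$$
△

*Proof.* We examine each operation separately.

*Step 1: Refresh.* Let $U^+$ be the refreshed matrix. Since $G$ is centered and $A\succeq I_d$, the expected increase of $\Psi_V$ is at most $T^{-6}dk\le T^{-5}$. We claim that, for every subspace $\mathcal S_0\subseteq QV$,
$$\mathbb Ef(U^+,QV)\ge f(U,\mathcal S_0)-6(\dim QV-\dim\mathcal S_0)\ln T-2T^{-2}.\tag{10}$$

Choose an orthonormal basis $B$ of $QV$ that extends one of $\mathcal S_0$. The rows of $B^\top U+T^{-3}B^\top G$ have independent Gaussian perturbations. A Gram determinant is the Gram determinant of all rows but one, multiplied by the squared distance of that row to the span of the others. This distance is a norm in dimension at least $k-r+1\ge5$. By Lemma III.6(a), given the other rows, the expected logarithm of the squared distance is at least $-6\ln T$. It is also at least its value when that row is unperturbed.

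Use the first bound to remove the rows outside $\mathcal S_0$ one at a time. Then use the second bound to remove the perturbations of the remaining rows. The normalization costs at most $2rT^{-3}\mathbb E\|G\|_F\le2T^{-2}$. This proves (10).

Taking $\mathcal S_0=\{0\}$ shows that, after a refresh,
$$\mathbb E\Phi_V\le k+r\ln(1+T^5)+(6r\ln T+1)/L\le rL .$$
This proves (a). It also shows that $B^\top U$ almost surely has full row rank at the start of every block.

*Step 2: The Oja update.* Condition on $\mathcal F_I^+$, and suppose that $I$ is good and $\chi_I=1$. Write $\varepsilon=\varepsilon_I$. No direct step was taken, so $\varepsilon\le3d+1\le4d$ and $\|Qv_h\|\le5d$. Put $\tilde z=z_3+\sqrt k\,g$ and $\tilde U=U+\mu Qz_2\tilde z^\top$. Lemma III.5 and (8) give
$$\|Qv_2\|_{A^{-1}}\le T^{-2},\quad \mathbb E\|Qz_2\|_{A^{-1}}^2\le d^2,\quad \mathbb E\|Qz_2\|^2\le26d^2,\quad \mathbb E\|\tilde z\|^2\le2\varepsilon^2+3k^2 .$$
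Since $z_2$ and $\tilde z$ are independent, $\mathbb E\|\tilde U\|^2\le3$. The expected increase of $\Psi_V$ is
$$2\mu(Qv_2)^\top A^{-1}UU^\top v_3+\mu^2\,\mathbb E\|Qz_2\|_{A^{-1}}^2\,\mathbb E\|\tilde z\|^2\le T^{-2}+\frac\mu{L^2}(2\varepsilon^2+3k^2).\tag{11}$$

To analyze $f$, condition also on $z_2$. Let $B$ be an orthonormal basis of $QV$, and put
$$X=B^\top U,\qquad \delta=\mu B^\top z_2,\qquad Y=\mu z_2^\top Qv_3 .$$
The update replaces $X$ by $X+\delta\tilde z^\top$. We claim that the conditional expected increase of $f$ is at least
$$2Y-LY^2-T^{-2}.\tag{12}$$

If $\delta=0$, then $Y=0$ and $f$ is unchanged. Otherwise, rotate $B$ so that $\delta=\|\delta\|\mathbf e_1$. Only the first row $X_1^\top$ of $X$ changes. Let $\Pi$ project on the orthogonal complement of the other rows. Because $Qv_3\in QV$, we have $U^\top v_3=X^\top B^\top v_3$, and hence
$$\|\delta\|\,\Pi U^\top v_3=Y\,\Pi X_1 .$$
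With $\zeta=z_3-U^\top v_3$, the increase of $f$ therefore equals
$$\ln\big\|(1+Y)\Pi X_1+\|\delta\|\,\Pi(\zeta+\sqrt k\,g)\big\|^2-\ln\|\Pi X_1\|^2 .$$
The rank $p$ of $\Pi$ is at least $4r+1$, so $(p-4)k\ge k^2/5\ge L\,\mathbb E\|\zeta\|^2$. There are two cases.

- If $Y\ge-1/2$, Lemma III.6(b) bounds the expected increase below by $2\ln(1+Y)-T^{-2}\ge2Y-2Y^2-T^{-2}$.
- If $Y<-1/2$, then $\|\delta\|\ge1/(10d)$. Lemma III.6(a) and $\|\Pi X_1\|\le1$ bound the expected increase below by $-\ln(100d^2)\ge-L/4\ge2Y-LY^2$.

This proves (12). We now average over $z_2$. Since $I$ is good,
$$\mathbb EY\ge\mu(\varepsilon^2-2\varepsilon-1)\ge\mu(\varepsilon^2/2-3),$$
$$L\,\mathbb EY^2\le52L\mu^2d^2(\varepsilon^2+1)\le\mu(\varepsilon^2+1)/2 .$$
Thus $f$ increases in expectation by at least $\mu(\varepsilon^2/2-7)-T^{-2}$. Together with (11) and $k\ge5$, this bounds the expected increase of $\Phi_V$ by
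$$\frac\mu L\Big(k^2-\frac{\varepsilon^2}4\Big)+2T^{-2}.\tag{13}$$

*Step 3: Insertion.* Let $(Q,U)$ be the state just before $u$ is inserted, and use primes for the state just after. Put $P=I_d-uu^\top$. Then $A'=uu^\top+PAP$. Cramer's rule and (8) give
$$\det A'=\|u\|_{A^{-1}}^2\det A,\qquad \|Px\|_{A'^{-1}}\le\|x\|_{A^{-1}}\quad\text{for all }x.\tag{14}$$

In a direct step, (8) with $v'=v_1$ shows that
$$\|u\|_{A^{-1}}^2\le\frac{d^2+T^{-4}}{4d^2}\le\frac1e .$$
By (14), $\Psi_V$ decreases by at least one.

In an Oja step, $UU^\top=U'U'^\top+\|U\|^2uu^\top$ with $\|U\|>1$. Applying (14) to the columns of $U'$ shows that $\Psi_V$ changes by at most
$$-\|u\|_{A^{-1}}^2+\ln\|u\|_{A^{-1}}^2\le-1 .$$

In both cases, let $\mathcal S_0=QV\cap u^\perp$. It has codimension at most one in $QV$. It is also contained in $Q'V$, with codimension at most one. Removing at most one row from a Gram determinant gives
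$$f(U',\mathcal S_0)=f(U,\mathcal S_0)\ge f(U,QV)-\ln\max\{1,\|U\|^2\}\ge f(U,QV)-2\ln T-\frac{\|U\|^2}{T^2}.$$
By (10), an insertion followed by a refresh changes $\Phi_V$ in expectation by at most
$$-1+\frac{8\ln T}L+\frac{\|U\|^2+3}{T^2}\le-\frac12+\frac{\|U\|^2+3}{T^2}.\tag{15}$$

*Step 4: Conclusion.* A refresh without an insertion increases $\Phi_V$ in expectation by at most $3T^{-2}$. Combine this with (13), (15), and $\mathbb E\|\tilde U\|^2\le3$. The error terms total at most $8T^{-2}\le1/T$, so (9) holds for the update with the reset omitted. When a reset occurs, the expected final potential is at most $rL$ by (a), whereas it would have been nonnegative without the reset. The term $-rL\varrho_I$ covers this difference. ∎

*Proof of Theorem III.4.* Fix a scale. Evaluate the potential at the start of each block with the subspace of the context in force at that time. After the last block, keep the subspace used for that block.

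At most $m-1$ blocks contain the last round of a context other than the final one. Every other block is clean and leaves the subspace unchanged, so (9) applies to it. For the exceptional blocks, Lemma III.7(a) and $\Phi_V\ge0$ show that (9) still holds with two changes. We add $rL+1/2$ to its right side, and we omit the term in $\varepsilon_I$ if the block is not clean.

Sum these inequalities over the blocks before the first block of this scale that is not good. This is legitimate because the event that $I$ and all its predecessors are good belongs to $\mathcal F_I^+$. The initial expected potential is at most $rL$, and the final potential is nonnegative. Each reset requires $4rL$ insertions, and $\mathbb E\sum_I\chi_I\le\sum_I|I|/M\le T/M$. With all sums restricted to these blocks,
$$\mathbb E\Big[\frac14\sum_I\iota_I+\frac\mu{4L}\sum_{I\ \mathrm{clean}}\chi_I\varepsilon_I^2\Big]\le2mrL+\frac{\mu k^2T}{LM}.$$
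Multiplying by $4L/\mu=4L^3d^2$ gives
$$\mathbb E\Big[d^2\sum_I\iota_I+\sum_{I\ \mathrm{clean}}\chi_I\varepsilon_I^2\Big]\le8L^4mrd^2+\frac{4k^2T}M.\tag{16}$$

It remains to relate this bound to $H_I$. Define
$$\psi_I=\min\{d^2,\varepsilon_I^2\}\cdot\mathbf 1\{\xi_I\le|I|/M\ \text{ or }\ \varepsilon_I>4d\}.$$
On a good block, $\varepsilon_I>4d$ forces a direct step. Hence $\psi_I\le d^2\iota_I+\chi_I\varepsilon_I^2$ on good blocks.

Put $a=\|Q_I\theta_I\|^2/L^6$, so that $\varepsilon_I^2=a/(|I|+\xi_IW_I)$. Given $\mathcal F_I$, the numbers $a$ and $W_I$ are fixed and $\xi_I$ is uniform. Also, $W_I\ge\max\{M,|I|\}$.

- If $a\le64d^2|I|$, then $\psi_I\ge a/(64|I|)$ whenever $\xi_I\le|I|/W_I$.
- If $a>64d^2|I|$, then $\varepsilon_I^2\ge32d^2$, and so $\psi_I=d^2$, whenever $\xi_I\le a/(64d^2W_I)$.

In both cases $\mathbb E[\psi_I\mid\mathcal F_I]\ge H_I$. Therefore
$$\mathcal E\le\mathbb E\Big[d^2J+\sum_{I\ \mathrm{clean}}\psi_I\Big].$$
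The event that all blocks are good contributes at most twice the sum of (16) over the scales. Its complement contributes at most $4Td^2\cdot T^{-3}\le1$. This proves the theorem. ∎

***3) FreeRepL algorithm.*** The boundary-free representation learning algorithm, FreeRepL, runs ST together with one copy of BE per scale, under the probing protocol above. It maintains at most $T$ vectors in $\mathbb R^K$ and $O(\ln T)$ pairs $(Q,U)$, so its running time is polynomial in $d$ and $T$. The following is our main result.

**Theorem III.8 (Upper Bound of FreeRepL).** *Under Assumption II.1, FreeRepL with parameter $M\in[1,T]$ satisfies, simultaneously for all $\tau\ge1$,*
$$R_T(\tau)=O\Big(\Big[(r\tau+md^2)\sqrt M+\frac{rT}{\sqrt M}\Big]\ln^9T\Big).$$
*In particular, for $M=\max\{1,\,rT/(r\tau+md^2)\}$,*
$$R_T(\tau)=\tilde O\big(r\sqrt{\tau T}+d\sqrt{mrT}\big).$$
△

The ambient dimension is charged once per context, and the cost of a switch depends only on $r$. When $\tau\ge md^2/r$, the bound becomes $\tilde O(r\sqrt{\tau T})$. By the first construction in Lemma III.2, an agent that is given the subspaces and the switching times cannot improve on $\min\{T,r\sqrt{\tau T}\}$ by more than a constant factor.

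*Proof of Theorem III.8.* If $\gamma>1$ or $d^2>T$, playing $0$ has regret at most $T\le\gamma T+d^2$, which satisfies the bound. Otherwise, fix a comparator with at most $\tau$ pieces, and put
$$a_t=D_t^\top x_t^*,\qquad b_t=x_t^*-D_ta_t .$$
Then $\|b_t\|^2\le c(a_t)$. By (7), the expected regret is at most
$$\gamma T+\mathbb E\sum_t(a_t-\bar w_t)^\top\alpha_t+\mathbb E\sum_tb_t^\top\theta_t.\tag{17}$$

Cut $[T]$ whenever the comparator changes, the context changes, or an insertion has just occurred. Resets occur only together with insertions. We obtain $S\le\tau+m+J$ intervals with predictable starting rounds, on each of which $a_t$ and $b_t$ are constant.

Each interval is a disjoint union of at most $L$ blocks, at most two per scale, and these blocks are clean. Whenever a block of this decomposition has $H_I=d^2$, replace it by its two halves. The process ends because a singleton has $H_I<d^2$. Each replacement adds one block, and no block is replaced twice. We obtain a partition $\mathcal P$ of $[T]$ into blocks with $H_I<d^2$, and
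$$|\mathcal P|\le LS+d^{-2}\sum_{I\ \mathrm{clean}}H_I .$$

On a block $I\in\mathcal P$, the vector $b_t$ equals a constant $b$. It is orthogonal to the dictionary and hence to $\ker Q_I$. Therefore
$$\begin{aligned}
\sum_{t\in I}b_t^\top\theta_t=b^\top Q_I\theta_I&\le\gamma\|b\|^2W_I+\frac{\|Q_I\theta_I\|^2}{4\gamma W_I}\\
&\le\gamma M+\sum_{t\in I}\frac{\gamma c(a_t)}{s_t}+\frac{16L^6}\gamma H_I .
\end{aligned}$$
Sum over $\mathcal P$ and substitute in (17). The middle terms add up to the surplus in Theorem III.3, so that theorem gives
$$R_T(\tau)\le18\gamma T+2L\gamma M\Big(\tau+m+\frac{\mathcal E}{d^2}\Big)+\frac{16L^6\mathcal E}\gamma .$$
The first claim follows from Theorem III.4, $\gamma=4rL^3/\sqrt M$, and $r\le d$.

The second claim follows by substitution when $rT\ge r\tau+md^2$. Otherwise $r\sqrt{\tau T}+d\sqrt{mrT}\ge T$, and the trivial bound $2T$ suffices. ∎

### C. Optimal regret with and without contextual changes

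SeqRepL knows the task length $N$ but not the number of tasks. The same information suffices for FreeRepL, with $N$ now playing the role of an average length.

**Corollary III.9 (Unknown Number of Tasks).** *Let $m=1$. There is a polynomial-time policy, depending only on $d$, $r$, and $N$, such that for every $\tau\ge1$,*
$$R_{\tau N}(\tau)=\tilde O\big(d\sqrt{\tau rN}+\tau r\sqrt N\big).$$
△

This contains the guarantee (1) of [1], up to logarithmic factors, under Assumption II.1 alone. Since $2d\sqrt{\tau rN}\le\tau d^2+rN$, it also implies (2) with the term $d(\tau N)^{2/3}$ removed.

*Proof of Corollary III.9.* Restart FreeRepL on epochs of lengths $T_i=2^iN$, $i\ge1$, with $M_i=\min\{N,rT_i/d^2\}$. If $M_i<1$, play $0$ during the epoch, which costs at most $T_i\le d\sqrt{T_i}$.

Only $O(1+\ln\tau)$ epochs start by round $\tau N$, and each has $T_i\le3\tau N$. For the analysis, extend the last epoch by zero reward vectors. The comparator has at most $\tau$ pieces in each epoch. By Theorem III.8, the regret of epoch $i$ is
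$$\tilde O\big(r\tau\sqrt N+d\sqrt{rT_i}+rT_i/\sqrt N\big).$$
Summing over the epochs proves the claim. ∎

Finally, we combine the upper and lower bounds for any number of contexts.

**Corollary III.10 (Minimax Regret).** *For all $1\le r\le d$ and $1\le m,\tau\le T$,*
$$\inf\sup R_T(\tau)=\tilde\Theta\Big(\min\Big\{T,\ r\sqrt{\tau T}+d\sqrt{\min\{mr,\tau\}\,T}\Big\}\Big).$$
*The infimum is over policies that may depend on $(d,r,m,\tau,T)$. The supremum is over the noise laws and reward sequences of Section II.* △

*Proof.* The lower bound is Lemma III.2. Playing $0$ gives regret at most $T$, and Theorem III.8 covers the case $\tau\ge mr$.

If $\tau<mr$, run ST alone with $K=d$, $D_t=I_d$, and $M=T/\tau$, leaving the rounds with nonzero labels without an owner. When $\gamma\le1$, Theorem III.3 and (7) give regret at most $18\gamma T+\gamma M\tau=19Ld\sqrt{\tau T}$. When $\gamma>1$, this bound exceeds $T$, so playing $0$ attains it. ∎

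## IV. Concluding Remarks

A shared subspace is sufficient for the regret bound of [1]. The agent needs neither task boundaries, stationarity within tasks, nor diversity, and the same algorithm handles hidden changes of context at the optimal rate.

We have not optimized the constants or the power of the logarithm, and we make no claim about practical performance. The proof uses reward vectors that are fixed in advance and lie exactly in the subspaces. The optimal choice of $M$ also requires the orders of $\tau$ and $m$, or the average task length when $m=1$. We leave open the cases of adaptive adversaries and of arbitrary reward vectors for which only the comparator has low rank.
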